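# Robust Power Control Games: A Dichotomy over All Convex Uncertainty Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the power control game in parallel Gaussian interference channels when each user maximizes its worst-case rate over a compact convex region of errors in its measured interference. We determine which regions preserve the good behavior of monotone nominal games. When spectral masks are flat or absent, they are exactly the regions whose upper boundary is the base polytope of a submodular function. For such regions, of any size, every monotone game has a unique robust Nash equilibrium (RNE), and damped water-filling reaches it at a linear rate that does not depend on the regions. For every other region, including every full-dimensional ellipsoid, some monotone games have exponentially many RNEs, and finding an RNE to within a region-dependent constant accuracy is PPAD-hard. With arbitrary masks and at least three sub-channels, only regions that have a greatest element escape this outcome. We extend the dichotomy to multi-antenna channels with square nonsingular direct links and no masks. We also find the least enlargement that moves a Euclidean ball to the tractable side.

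**Index Terms.** Polymatroid, power control, PPAD, robust game theory, variational inequality.

## I. Introduction

Links that share a frequency band often set their powers without a coordinator. Each receiver measures the interference in every sub-channel, and its transmitter responds by water-filling [2]. Such a design is useful when it has a single operating point and the users can find it.

For exact measurements, variational inequalities (*VI*) give a standard guarantee. The Nash equilibrium (NE) solves an affine *VI*, which has a unique and efficiently reachable solution when the channel gains make it strongly monotone [3]–[5].

Measurements are not exact, and a common remedy is to protect each user against all errors in a bounded region [6], [7]. For uncertain gains, the uniqueness conditions in [8], [9] become more restrictive as the region grows. Parsaeefard, Sharafat, and van der Schaar [1] placed the uncertainty on the aggregate impact that a user observes, and argued that a closed, bounded, and convex region leaves the nominal uniqueness condition intact. Recent work on related models gives sufficient conditions for monotonicity of the robust game [11], or leaves convergence and computational properties open [10]. Three questions arise: 1) For which regions does the robust game inherit uniqueness from a monotone nominal game? 2) Can users then reach the robust NE (RNE) from local measurements? 3) For the remaining regions, can any efficient algorithm succeed?

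In this paper, we answer these questions for the power control game, the principal example of [1], and for all compact convex regions. The answers depend on the shape of the region and not on its size. With flat spectral masks, the good shapes are those that we call *polymatroidal*. For them, the robust best response is a proximal map. For any other shape, we show that the best response changes when the noise rises equally in all sub-channels, which ordinary water-filling never does. This effect, however small, can be amplified inside a strongly monotone network until the users act as logic gates. The result is exponentially many RNEs and PPAD-hardness. Furthermore, we complete the classification for uneven masks and for multi-antenna links with square nonsingular direct channels.

Submodular uncertainty has a long history for a single decision maker. Huber and Strassen [12] showed that it yields least favorable distributions in hypothesis testing, and their idea was carried to uncertain spectra in [13], [14]. Our formula for the worst error belongs to this tradition and rests on the work of Edmonds [15] and Fujishige [16]. Structures that guarantee uniqueness have also been characterized for congestion games without uncertainty [17], [18]. To our knowledge, the multi-user dichotomy is new, and in particular so is its converse for every non-polymatroidal region.

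Sections II and III describe the nominal and robust games. Section IV states the dichotomy, Section V gives distributed algorithms, Section VI treats multi-antenna channels, and Section VII concludes. The proofs are in the appendices.

## II. System Model

There are $N$ users and a set $\mathcal K$ of $K\ge2$ sub-channels. User $n$ has a budget $P_n>0$ and a nonempty strategy space

$$\mathcal A_n=\Big\{a_n\in\mathbb R^K:\ 0\le a_n^k\le\bar a_n^k,\ \sum_k a_n^k=P_n\Big\}.\tag{1}$$

The mask $\bar a_n^k\in(0,\infty]$ is *flat* if it does not depend on $k$, which includes having no mask. With normalized gains $x_{nm}^k\ge0$ and noise levels $y_n^k>0$, the observation and the utility of user $n$ are

$$f_n^k=y_n^k+\sum_{m\ne n}x_{nm}^ka_m^k,\qquad v(a_n,f_n)=\sum_k\ln\Big(1+\frac{a_n^k}{f_n^k}\Big).\tag{2}$$

We drop the index $n$ when discussing one user. Inequalities between vectors are componentwise, and $\mathbf 1$ is the all-ones vector. The nominal best response is

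$$W(f)^k=\min\{\bar a^k,(\mu-f^k)^+\},\tag{3}$$

where the level $\mu$ exhausts the budget. It equals the Euclidean projection $\Pi_{\mathcal A}(-f)$ [3], [4].

Let $M^k$ be the $N\times N$ matrix with unit diagonal and off-diagonal entries $x_{nm}^k$.

**Definition 1.** The game is *monotone with modulus* $c>0$ if there are weights $w_n>0$ such that

$$\sum_{n,m}w_nz_nM^k_{nm}z_m\ge c\sum_nw_nz_n^2\qquad\forall z\in\mathbb R^N,\ k\in\mathcal K.\tag{4}$$

Its *coupling* $\xi$ is the largest operator norm of the matrices $M^k-I$ in the weighted Euclidean norm.

Note that $c\le1$. For profiles we write $\langle a,a'\rangle_w=\sum_nw_n\langle a_n,a'_n\rangle$. Condition (4) says that the affine map $\mathcal M(a)=(a_n+f_n)_{n=1}^N$ is strongly monotone in this inner product, so the NE is unique.

**Remark 1.** Unit weights give the positive definiteness condition of [3] and [1, Appendix D]. Definition 1 also covers the weak interference condition $\rho(X^{\max})<1$ of [4], [5], where $X^{\max}$ has zero diagonal and entries $\max_kx_{nm}^k$. Indeed, $I-X^{\max}$ is then a nonsingular M-matrix, so $\mathrm{diag}(w)(I-X^{\max})$ is positive definite for some $w>0$ [24]. Its quadratic form at $|z|$ is a lower bound for the left side of (4).

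## III. Robust Games

The true interference of user $n$ is $f_n+e$, where $e$ lies in a *region* $\mathcal E_n\subset\mathbb R^K$. Throughout, regions are nonempty, compact, and convex, and $y_n+e>0$ for all $e\in\mathcal E_n$. The model of [1, Section III] takes a Euclidean ball. The worst-case utility is

$$\Psi_n(a_n,f_n)=\min_{e\in\mathcal E_n}v(a_n,f_n+e).\tag{5}$$

**Definition 2.** A profile is a $\delta$-RNE if no user can raise (5) by more than $\delta$ by changing its own strategy. An RNE is a $0$-RNE.

A robust game is called monotone when its gains satisfy (4). We write $h(u)=\max_{e\in\mathcal E}\langle u,e\rangle$, and $\mathcal E[u]$ for the set of maximizers.

**Lemma 1.** Let $f+e>0$ for all $e\in\mathcal E$.

1) $\Psi(\cdot,f)$ has a unique maximizer $R(f)$ on $\mathcal A$, and $R$ is continuous. Hence an RNE always exists.

2) $a=R(f)$ if and only if there is $e\in\mathcal E$ such that, with $g=f+e$,

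$$a=W(g),\qquad e\in\mathcal E[u],\qquad u^k=\frac1{g^k}-\frac1{g^k+a^k}.\tag{6}$$

*Proof:* See Appendix A.

## IV. RNE Analysis: Uniqueness and Complexity

### A. Polymatroidal Regions

For $S\subseteq\mathcal K$, let $e(S)=\sum_{k\in S}e^k$ and $r(S)=\max_{e\in\mathcal E}e(S)$. The set $S$ is *tight* for $e$ if $e(S)=r(S)$.

**Definition 3.** A region is *polymatroidal* if, for every ordering $\pi$ of $\mathcal K$, it contains a point $e_\pi$ for which all initial segments of $\pi$ are tight.

**Lemma 2.** 1) $\mathcal E$ is polymatroidal if and only if $r$ is submodular and $\mathcal E$ contains the base polytope
$$B=\{e:\ e(S)\le r(S)\ \ \forall S,\quad e(\mathcal K)=r(\mathcal K)\}.$$

2) In that case, for $u\ge0$, a point $e\in\mathcal E$ belongs to $\mathcal E[u]$ if and only if all the sets $\{k:u^k>t\}$, $t\ge0$, are tight for $e$.

*Proof:* See Appendix B.

Any region with a greatest element, such as a box, is polymatroidal. So are the budgeted regions $\{e:|e^k|\le\bar e^k,\ \sum_k|e^k|\le\varepsilon\}$, and Minkowski sums of polymatroidal regions. Full-dimensional ellipsoids and $\ell_p$ balls with $1<p<\infty$ are not, because a smooth boundary point has only one normal direction.

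### B. Uniqueness of the RNE

We call a user *regular* if its region is polymatroidal and at least one of the following holds: its mask is flat, $K=2$, or its region has a greatest element.

**Theorem 1.** 1) The response of a regular user is

$$R(f)=\arg\min_{a\in\mathcal A}\ \tfrac12\|a+f\|^2+h(a).\tag{7}$$

If its mask is flat, then also $R(f)=W(f+\Pi_B(-f))$.

2) If all users are regular, the RNEs are the feasible profiles $a$ that satisfy

$$\langle\mathcal M(a),a'-a\rangle_w+\mathcal H(a')-\mathcal H(a)\ge0\quad\text{for all feasible }a',\tag{8}$$

where $\mathcal H(a)=\sum_nw_nh_n(a_n)$. If the game is also monotone, the RNE is unique. The regions may differ between users and may have any size.

*Proof:* See Appendix B.

For a budgeted region, $\Pi_B$ is itself a capped water-filling. With a flat mask, the robust response therefore costs two water-filling operations, the first for the error and the second for the signal.

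### C. All Other Regions

The remaining cases are:

- **C1)** $\mathcal E$ is not polymatroidal.
- **C2)** $\mathcal E$ is polymatroidal without a greatest element, $K\ge3$, and uneven masks are allowed.

The map (7) satisfies $R(f+t\mathbf 1)=R(f)$. In both remaining cases this identity fails somewhere.

**Lemma 3.** Assume C1 or C2, and let $\Lambda>\max_{e\in\mathcal E}\|e\|_\infty$. There are a strategy space with $P>\Lambda$, an observation $f>\Lambda\mathbf 1$, and $t>0$ such that $R(f+t\mathbf 1)\ne R(f)$. The strategy space has no mask under C1, and has one masked sub-channel under C2.

*Proof:* See Appendix C.

Our main result turns any such failure into intractability.

**Theorem 2.** Fix $K$, a region $\mathcal E$ satisfying C1 or C2, and any $\Lambda>0$. There are constants $c,\delta>0$ and a class of games with the following properties. Every game is monotone with modulus $c$ and coupling at most $2$. Every user has the region $\mathcal E$. All budgets and noise levels are at least $\Lambda$, and all numerical data other than $\mathcal E$ come from a fixed finite set of rationals. Under C1 there are no masks. Moreover:

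1) For every $L\ge1$, some game in the class has $L(K+1)$ users and at least $2^L$ RNEs.

2) Finding a $\delta$-RNE of a game in the class is PPAD-hard.

*Proof:* See Appendix D.

Table I combines Theorems 1 and 2 with Theorem 3 below. "Tractable" means that every monotone game has a unique RNE, reached at a linear rate. "Hard" means that both conclusions of Theorem 2 hold. For $K=2$, the middle column applies to all masks.

**TABLE I. Monotone games in which all users have the region $\mathcal E$**

| Region | Flat or no masks | Arbitrary masks, $K\ge3$ |
|---|---|---|
| Has a greatest element | Tractable | Tractable |
| Polymatroidal, no greatest element | Tractable | Hard |
| Not polymatroidal | Hard | Hard |

**Remark 2.** Since $\Lambda$ is arbitrary, hardness persists when the errors are an arbitrarily small fraction of every noise level and budget. The constants $c$ and $\delta$ depend on $\mathcal E$ and $\Lambda$ and may be small, but they do not depend on $N$.

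**Remark 3.** The inheritance principle of [1, Remark 3] views the robust game as a bounded perturbation of the nominal *VI*. That perturbation depends on the strategies and need not be monotone. For condition (4) and flat masks, the principle holds exactly for polymatroidal regions. For the Euclidean ball, it already fails with three users and two sub-channels. Theorem 2 makes no claim about games that meet the stronger $P$-matrix hypothesis of [1, Theorem 2].

## V. Distributed Algorithms

In each round, every user measures its own interference and updates

$$a_n(t+1)=(1-\tau)a_n(t)+\tau R_n(f_n(t)).\tag{9}$$

Once the step $\tau$ is fixed, no messages between users are needed. The analysis uses a version of Fukushima's regularized gap function [20],

$$\Gamma(a)=\max_{a'\text{ feasible}}\Big\{\langle\mathcal M(a),a-a'\rangle_w+\mathcal H(a)-\mathcal H(a')-\tfrac12\|a-a'\|_w^2\Big\}.\tag{10}$$

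**Theorem 3.** Let all users be regular, and start from any feasible profile.

1) If the game is monotone and $0<\tau\le c/(1+\xi)^2$, the iterates of (9) and the RNE $a^*$ satisfy
$$\|a(t)-a^*\|_w^2\le2c^{-2}(1-c\tau)^t\,\Gamma(a(0)).$$

2) If $\rho(X^{\max})<1$, undamped updates converge to the RNE under every totally asynchronous schedule in the sense of [21].

3) If $w_nx_{nm}^k=w_mx_{mn}^k$ for some positive weights and all $n,m,k$, every limit point of undamped round-robin updates is an RNE, however strong the interference.

*Proof:* See Appendix E.

The step and the rate in part 1 do not involve the regions. Suppose that we keep the gains of the hard games under C1 and replace $\mathcal E$ by a fixed admissible polymatroidal region. Then $\Gamma(a(0))=O(N)$, and (9) comes within distance $\delta$ of the RNE in $O(\log(N/\delta))$ rounds.

A designer whose errors lie in a ball of radius $\varepsilon$ can therefore enlarge the region to gain tractability. Only nonnegative errors matter for the ball, so define

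$$\mathcal S_\varepsilon=\{e\ge0:\ e(S)\le\varepsilon\sqrt{|S|}\ \ \forall S\},\qquad\gamma_K^2=\sum_{k=1}^K\big(\sqrt k-\sqrt{k-1}\big)^2.$$

This is the Euclidean case of approximating a symmetric norm by a submodular one; see [22].

**Proposition 1.** 1) $\mathcal S_\varepsilon$ is polymatroidal, contains the nonnegative part of the ball, and lies in the ball of radius $\gamma_K\varepsilon$. Here $\gamma_K^2\le1+\frac14\ln K$.

2) Every polymatroidal region that contains the nonnegative part of the ball has a point of norm at least $\gamma_K\varepsilon$.

3) Replace each user's ball by $\mathcal S_{\varepsilon_n}$. At any RNE of the new game, each user's worst-case rate over its ball is at least $1/\gamma_K$ of the best that it can obtain by deviating.

*Proof:* See Appendix F.

For example, $\gamma_K<1.66$ when $K=1024$.

## VI. Multi-Antenna Channels

Let each link have $K\ge2$ antennas at both ends and a nonsingular direct channel, normalized to the identity. User $n$ chooses $Q_n\succeq0$ with trace $P_n$ and observes
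$$F_n=Y_n+\sum_{m\ne n}X_{nm}Q_mX_{nm}^*.$$
Its rate is $\ln\det(G+Q_n)-\ln\det G$, where $G=F_n+E$. The error $E$ lies in a nonempty compact convex set $\mathcal E_n$ of Hermitian matrices, and both $Y_n$ and $Y_n+E$ are positive definite.

The game is monotone if $(Q_n+F_n)_{n=1}^N$ is strongly monotone in a weighted Frobenius inner product. The modulus and the coupling are defined accordingly. We call a matrix region *polymatroidal* if, in every orthonormal basis, the diagonals of its elements form a polymatroidal region.

**Theorem 4.** 1) If all regions are polymatroidal, (7) holds in the Frobenius norm. Every monotone game then has a unique RNE, and part 1 of Theorem 3 applies.

2) If $\mathcal E$ is not polymatroidal, both conclusions of Theorem 2 hold for a class of monotone games with constant modulus, with data from a fixed finite set, in which every user has the region $\mathcal E$.

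*Proof:* See Appendix G.

The diagonals of a Schatten $p$-norm ball form an $\ell_p$ ball. Thus the trace and spectral norms are tractable, and all other Schatten norms are hard, including the Frobenius norm.

## VII. Conclusions

We classified the compact convex regions of interference errors by their effect on monotone power control games. With flat masks, polymatroidal regions of any size retain uniqueness and fast distributed convergence. Every other region permits exponentially many equilibria and makes approximation PPAD-hard. Uneven masks narrow the tractable class when $K\ge3$, and the same reasoning classifies matrix regions. A designer who relies on monotonicity alone should therefore use a polymatroidal region, which for Euclidean errors enlarges the radius by the factor $\gamma_K$.

## Appendix A: Proof of Lemma 1

1) The function $\Psi(\cdot,f)$ is an attained minimum of strictly concave functions, so it is strictly concave. Berge's theorem gives continuity of $\Psi$ and $R$. Brouwer's theorem, applied to $a\mapsto(R_n(f_n))_n$, gives an RNE.

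2) The function $v(a,g)$ is concave in $a$. It is convex in $g$, since its second derivative in $g^k$ is $(g^k)^{-2}-(g^k+a^k)^{-2}\ge0$. By the minimax theorem, $a=R(f)$ exactly when $(a,e)$ is a saddle point for some $e$. As $-\nabla_gv=u$, the two optimality conditions are (6). ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

*Lemma 2.* 1) Let $\mathcal E$ be polymatroidal. Given $S$ and $S'$, choose $\pi$ with $S\cap S'$ and $S\cup S'$ as initial segments. Then
$$r(S\cap S')+r(S\cup S')=e_\pi(S)+e_\pi(S')\le r(S)+r(S').$$
For submodular $r$, Edmonds' theorem [15] states that $B$ is the convex hull of the vectors that are tight on all initial segments of some ordering. This gives $B\subseteq\mathcal E$, and it also gives the converse.

2) For $e\in\mathcal E$,
$$\langle u,e\rangle=\int_0^\infty e(\{u>t\})\,dt\le\int_0^\infty r(\{u>t\})\,dt.$$
The point $e_\pi$ attains this bound when $\pi$ sorts $u$ in decreasing order. Each level set occurs for an interval of $t$ of positive length, so equality holds exactly when all of them are tight. ∎

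*Theorem 1.* 1) Suppose first that the mask is flat. Put $e=\Pi_B(-f)$, $g=f+e$, and $a=W(g)$. The point $e$ minimizes $\langle g,\cdot\rangle$ on $B$, so it maximizes $\langle C\mathbf 1-g,\cdot\rangle$ on $B$ for any $C>\max_kg^k$. Since $B$ contains every $e_\pi$, we get $e\in\mathcal E[C\mathbf 1-g]$. By Lemma 2, every lower level set of $g$ is tight for $e$.

By (3), $a^k$ is a nonincreasing function of $g^k$, and this function is the same for all $k$. The expression $1/g-1/(g+a)$ is nonincreasing in $g$ and nondecreasing in $a$, so the same statement holds for $u^k$ in (6). Lemma 2 now gives both $e\in\mathcal E[u]$ and $e\in\mathcal E[a]$.

The first inclusion shows that $a=R(f)$. The second, together with $a=\Pi_{\mathcal A}(-g)$, gives for all $a'\in\mathcal A$

$$\langle a+f,a'-a\rangle+h(a')-h(a)\ge\langle a+g,a'-a\rangle\ge0.\tag{11}$$

Nonnegativity of the left side is the optimality condition of (7).

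If $\mathcal E$ has a greatest element, take it as $e$. It lies in $\mathcal E[u]$ for every $u\ge0$, so (6) and (11) hold for any mask. If $K=2$, a mask restricts the user to a subinterval of its unmasked strategy space. Both sides of (7) are then obtained by clipping their common unmasked value to that subinterval.

2) Inequality (8) is the weighted sum of the users' optimality conditions for (7), and it is equivalent to them because the strategy space is a product. Adding (8) for two RNEs $a$ and $a'$ cancels $\mathcal H$ and gives $c\|a-a'\|_w^2\le0$. ∎

## Appendix C: Proof of Lemma 3

*Case C1.* Suppose that, without masks, $R(f+t\mathbf 1)=R(f)$ for all $P>\Lambda$, $f>\Lambda\mathbf 1$, and $t>0$. We show that $\mathcal E$ is polymatroidal.

Fix $s>0$ with distinct coordinates and $e\in\mathcal E[s]$. Set
$$g^k=\frac{\mu}{1+s^k},\qquad a^k=\mu-g^k,\qquad P=\sum_ka^k,\qquad f=g-e.$$
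For large $\mu$ we have $P>\Lambda$ and $f>\Lambda\mathbf 1$. Conditions (6) hold with $u=s/\mu$, so $R(f)=a$.

By assumption $R(f+t\mathbf 1)=a$. Let $e'$ be the corresponding error in (6). Since $a>0$, the vector $f+t\mathbf 1+e'+a$ is constant, so $e'-e$ is a multiple of $\mathbf 1$. Each of $e$ and $e'$ maximizes a strictly positive linear functional on $\mathcal E$, which forces $e'=e$. Consequently,
$$e\in\mathcal E[s(t)]\quad\forall t\ge0,\qquad\text{where } s^k(t)=\frac{a^k}{g^k+t}.$$

The functions $s^k(t)$ have distinct poles, so the vectors $s(t)$ span $\mathbb R^K$. Hence the convex cone $\{u:e\in\mathcal E[u]\}$ has an interior point. For $u$ in its interior, $e$ is the only maximizer. The interiors that belong to different points are therefore disjoint, and only countably many points of $\mathcal E$ have a cone with nonempty interior. Call this countable set $V$.

We have shown that $\mathcal E[s]\subseteq V$. Being convex, $\mathcal E[s]$ is a single point. By compactness of $\mathcal E$, this point depends continuously on $s$ in each chamber $\{s^{\pi(1)}>\dots>s^{\pi(K)}>0\}$. The chamber is connected and $V$ is countable, so the point is a constant $e_\pi$. It remains a maximizer on the closure of the chamber, which contains the indicator vectors of all initial segments of $\pi$. Thus $\mathcal E$ is polymatroidal.

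*Case C2.* If all $e_\pi$ were equal, they would have coordinates $r(\{k\})$ and form a greatest element. So $e_\pi\ne e_{\pi'}$ for two orderings that differ by exchanging adjacent sub-channels $i$ and $j$. These two points have equal sums and agree outside $\{i,j\}$. Let $e$ be their midpoint.

Choose $s>0$ that is strictly decreasing along $\pi$ except that $s^i=s^j$. By Lemma 2, $e\in\mathcal E[s]$. For $u$ near a given positive multiple of $s$, all common initial segments of $\pi$ and $\pi'$ are upper level sets of $u$. Every point of $\mathcal E[u]$ then has the same sum as $e$ and agrees with $e$ outside $\{i,j\}$.

Put $\mu_i=\mu/2$ and $\mu_k=\mu$ for $k\ne i$, and define
$$\frac1{g^k}=\frac1{\mu_k}+\frac{s^k}{\mu},\qquad a^k=\mu_k-g^k,\qquad P=\sum_ka^k,\qquad f=g-e.$$
Mask only sub-channel $i$, at $\bar a^i=a^i$. Then (6) holds with $u=s/\mu$. For large $\mu$, $P>\Lambda$ and $f>\Lambda\mathbf 1$.

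Suppose that $R(f+t\mathbf 1)=a$ for all $t>0$, with $e(t)$ and $u(t)$ as in (6). Since $a>0$, the function $v(a,\cdot)$ is strictly convex. Hence $e(t)\to e$ and $u(t)\to s/\mu$ as $t\to0$. For small $t$, the point $e(t)$ therefore has the same sum as $e$ and agrees with it outside $\{i,j\}$.

The level $\mu+t+e^k(t)-e^k$ is the same for all $k\ne i$. Comparing $j$ with a third sub-channel gives $e^j(t)=e^j$, and so $e(t)=e$. A midpoint of $e_\pi$ and $e_{\pi'}$ can maximize $u(t)$ only if $u^i(t)=u^j(t)$. Thus, for all small $t>0$,
$$\frac1{g^i+t}-\frac1{\mu/2+t}=\frac1{g^j+t}-\frac1{\mu+t}.$$
These rational functions cannot be identical, because only the right side has a pole at $t=-\mu$. ∎

## Appendix D: Proof of Theorem 2

We build a comparator from $K+1$ users. A ring of $K$ helpers converts a weak input into a nearly equal rise of interference in all sub-channels of an output user. The output user reacts by Lemma 3. Its reaction exerts no net push on the ring, because its total power is fixed. Increase $\Lambda$ if necessary so that Lemma 3 applies.

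**1) The output user.** Take the data of Lemma 3. By Berge's theorem, the response is also continuous in $P$ and in the single mask value, so we may make these rational. The two responses have the same sum. After relabeling the sub-channels, $R^1(f)<R^1(f+t\mathbf 1)$.

Choose rationals $\ell<\ell+\Delta$ strictly between these two numbers, so that $0<\ell<\ell+\Delta<P$. Define the *value* of a power $\alpha$ in sub-channel 1 to be $(\alpha-\ell)/\Delta$, and let $\zeta(f')$ be the value of $R^1(f')$.

On some part of the segment from $f$ to $f+t\mathbf 1$, the function $\zeta$ goes from $0$ to $1$ without leaving $[0,1]$. By uniform continuity there are rational $f_0>\Lambda\mathbf 1$ and $T,\sigma>0$ with the following property. If $t'\in[0,T]$ and $\|f'-f_0-t'\mathbf 1\|_\infty\le\sigma$, then

$$-\tfrac1{20}\le\zeta(f')\le\tfrac{21}{20},\qquad t'=0\Rightarrow\zeta(f')\le\tfrac1{20},\qquad t'=T\Rightarrow\zeta(f')\ge\tfrac{19}{20}.\tag{12}$$

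Choose a small positive rational $b$, and then a small positive rational $\kappa$, so that

$$b\le\tfrac14,\quad14Kb^2P\le\sigma,\quad p:=T/b\ge\Lambda,\quad\kappa\le b,\quad48Kp\kappa<\Delta.$$

Put $\eta=8\kappa^2$. Then $\eta\le1/2$ and $K\eta p<\kappa\Delta/6$.

**2) The comparator.** The output user $O$ has the strategy space above, noise $f_0$, and region $\mathcal E$. The helpers $H_1,\dots,H_K$ have budget $p$, no mask, and for now no uncertainty. Indices are taken modulo $K$. In sub-channel $k$, the only internal cross gains are these:

- $H_k$ and $H_{k-1}$ hear each other with gain $1-\eta$.
- $O$ hears $H_k$ with gain $b$.
- $H_{k-1}$ hears $O$ with gain $b$.

A comparator has $J\in\{1,2\}$ inputs $\alpha_j\in[0,P]$, with values $z_j$. In a network, the inputs are the powers of output users in sub-channel 1. There are two kinds of comparator.

- *Inverting.* In sub-channel 1, $H_1$ hears each input with gain $\kappa$. Set $q=\frac12-\sum_jz_j$ and $C=J\ell+\Delta/2$.
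- *Non-inverting*, with $J=1$ and threshold $\theta\in\{\frac13,\frac12,\frac23\}$. In sub-channel 1, $H_K$ hears the input with gain $\kappa$. Set $q=z_1-\theta$ and $C=-\ell-\Delta\theta$.

Let $\beta=bP-\kappa C$. Since $|C|\le2P$, we have $|\beta|\le3bP\le P$. Fix a rational $Y\ge\Lambda+P$. The noise of $H_k$ is $Y$ in sub-channels $k$ and $k+1$, and $Y+2p+3P$ elsewhere. The one exception is that $H_1$ has noise $Y+\beta$ in sub-channel 1.

**3) Exact responses.** Fix any inputs, and suppose that all $K+1$ users play best responses. Let $a$ be the strategy of $O$, and $z$ the value of $a^1$. We claim that, with $\nu=1/20$,

$$-\nu\le z\le1+\nu,\qquad q\ge\tfrac16\Rightarrow z\ge1-\nu,\qquad q\le-\tfrac16\Rightarrow z\le\nu.\tag{13}$$

The water level of $H_k$ is at most $Y+2p+2P$. So it puts some power $\lambda_k$ in sub-channel $k$, and $p-\lambda_k$ in sub-channel $k+1$. Let $D_k$ be its own power plus observation in sub-channel $k$, minus the same quantity in sub-channel $k+1$. Substituting the gains gives

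$$D_k=(1-\eta)(2\lambda_k-\lambda_{k-1}-\lambda_{k+1})+\omega_k,$$
$$\omega_k=\eta(2\lambda_k-p)-ba^{k+1}+I_k+\beta\,1_{\{k=1\}}.$$

The only nonzero input term is $I_1=\kappa\sum_j\alpha_j$ in the inverting case, and $I_K=-\kappa\alpha_1$ in the other. In both cases, $\sum_kI_k=\kappa(C-\Delta q)$. Using $\sum_ka^k=P$, we obtain

$$\sum_kD_k=\eta\sum_k(2\lambda_k-p)-\kappa\Delta q.\tag{14}$$

Also, $\sum_k|\omega_k|\le K\eta p+bP+2\kappa P+3bP\le7bP$.

Water-filling means that $D_k>0$ implies $\lambda_k=0$, and $D_k<0$ implies $\lambda_k=p$. Hence $D_k(\lambda_k-\lambda_1)\le0$ for every $k$. Let $d=\max_k\lambda_k-\min_k\lambda_k$. Summing over $k$ and using the Cauchy–Schwarz inequality gives
$$\frac{d^2}{2K}\le(1-\eta)\sum_k(\lambda_k-\lambda_{k+1})^2\le7bPd.$$
Thus $bd\le14Kb^2P\le\sigma$.

The output user observes $f_0+b\lambda$. For every $k$, this vector is within $\sigma$ of $f_0+b\lambda_k\mathbf 1$, and $b\lambda_k\in[0,T]$. If $q\ge1/6$, then (14) is negative, so some $\lambda_k=p$. If $q\le-1/6$, then (14) is positive, so some $\lambda_k=0$. Now (12) gives (13).

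**4) Approximate responses and equal regions.** Give the helpers the region $\mathcal E/m$, where $m$ is a positive integer, and let each of the $K+1$ users be within $\delta=1/m$ of its best worst-case utility. We claim that for some $m$, (13) holds with $\nu=1/10$ for all inputs and all comparators.

Otherwise, take a counterexample for each $m$. There are finitely many kinds of comparator, and inputs and strategies lie in compact sets. Pass to a convergent subsequence on which the same part of (13) fails for the same kind. The helpers' utilities converge uniformly to the nominal ones, so the limit consists of exact best responses as in step 3. The conditions on $q$ are closed, so the limit violates (13) with $\nu=1/20$. This is a contradiction.

For positive numbers $t_n$, multiply $a_n$, $P_n$, $y_n$, and $\mathcal E_n$ by $t_n$. Replace $x_{nn'}^k$ by $t_nx_{nn'}^k/t_{n'}$ and $w_n$ by $w_n/t_n^2$. This preserves all utilities, the modulus, and the coupling. Taking $t_n=m$ for helpers and $t_n=1$ for output users gives everyone the region $\mathcal E$. Budgets and noise levels stay at least $\Lambda$, and the data lie in a fixed finite set of rationals. We continue to work with the unscaled game.

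**5) Monotonicity.** Our class consists of all networks of comparators in which each output feeds at most two inputs. If a wire duplicates an internal link, the gains add.

Take unit weights and fix a sub-channel $k$. In (4), let $\phi,\phi',\psi$ be the coordinates of $H_k,H_{k-1},O$ in one comparator. Their internal contribution is
$$(1-\eta)(\phi+\phi')^2+b\psi(\phi+\phi')+\psi^2+\eta(\phi^2+\phi'^2)\ \ge\ \tfrac12\psi^2+\eta(\phi^2+\phi'^2).$$
Each other helper contributes the square of its coordinate.

A wire from an output coordinate $\psi$ to a helper coordinate $\phi$ contributes $\kappa\phi\psi\ge-\frac\eta4\phi^2-\frac18\psi^2$. Each user meets at most two wires, so (4) holds with $c=\eta/2$. All row and column sums of $M^k-I$ are at most $2$, so $\xi\le2$.

**6) Multiple RNEs.** Feed a non-inverting comparator with $\theta=1/2$ by its own output. In the joint best-response map, replace the input $\alpha$ by $\max\{\alpha,\ell+0.9\Delta\}$. The modified map has a fixed point by Brouwer's theorem. There $q\ge0.4$, so $z\ge0.9$ and the modification is inactive. This point is an RNE.

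Using $\min\{\alpha,\ell+0.1\Delta\}$ instead gives an RNE with $z\le0.1$. Taking $L$ disjoint copies proves part 1.

**7) Hardness.** An instance of Pure-Circuit has nodes and NOT, NOR, and PURIFY gates. A solution assigns $0$, $1$, or $\bot$ to each node, subject to these rules:

- NOT negates its input when the input is a bit.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has two outputs, at least one of which is a bit. If its input is a bit, both outputs equal it.

Finding a solution is PPAD-complete, even when every node is the output of exactly one gate and the input of exactly one gate [19, Corollary 2.3].

Represent each node by a comparator whose inputs are those of the gate that produces the node. Use inverting comparators for NOT and NOR. For the two outputs of PURIFY, use non-inverting comparators with thresholds $1/3$ and $2/3$. Each output feeds at most two inputs, so the game is in our class.

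Given a $\delta$-RNE, decode $z\le0.1$ as $0$, decode $z\ge0.9$ as $1$, and decode anything else as $\bot$. By step 4, (13) holds with $\nu=1/10$ at every comparator. In particular, all values are at least $-0.1$.

For NOT and NOR, we have $q\ge0.3$ when all inputs decode to $0$, and $q\le-0.3$ when some input decodes to $1$. For PURIFY, a bit input gives $|q|>1/6$, with the required sign, at both outputs. For any input value $z$, either $z-\frac13\ge\frac16$ or $z-\frac23\le-\frac16$, so at least one output is a bit.

The decoded assignment is therefore a solution. The construction and the decoding take polynomial time, which proves part 2. ∎

## Appendix E: Proof of Theorem 3

By (7), each $R_n$ is a proximal map evaluated at $-f_n$, so it is nonexpansive. In parts 1 and 3, all products, norms, and adjoints of profiles are weighted. Write $\mathcal M(a)=Ma+y$.

1) The maximizer in (10) is $a+d$, where $d_n=R_n(f_n)-a_n$. The maximized function is $1$-strongly concave and vanishes at $a'=a$, so $\Gamma(a)\ge\frac12\|d\|^2$.

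By Danskin's theorem, $\Gamma-\mathcal H$ has gradient $\mathcal M(a)-(M-I)^*d$. Both $\mathcal M$ and $d$ are $(1+\xi)$-Lipschitz in $a$, so this gradient is $(1+\xi)^2$-Lipschitz. Convexity of $\mathcal H$ and the bound on $\tau$ give

$$\begin{aligned}\Gamma(a+\tau d)&\le\Gamma(a)+\tau\big[\mathcal H(a+d)-\mathcal H(a)+\langle\mathcal M(a),d\rangle+\|d\|^2-\langle Md,d\rangle\big]+\tfrac{\tau c}2\|d\|^2\\&\le(1-\tau)\Gamma(a)+\tfrac{\tau(1-c)}2\|d\|^2\\&\le(1-c\tau)\Gamma(a).\end{aligned}$$

Next take $a'=a+c(a^*-a)$ in (10). Convexity, (8), and (4) yield
$$\Gamma(a)\ge c\big[\langle\mathcal M(a),a-a^*\rangle+\mathcal H(a)-\mathcal H(a^*)\big]-\tfrac{c^2}2\|a-a^*\|^2\ge\tfrac{c^2}2\|a-a^*\|^2.$$
The two estimates prove the claim.

2) For two profiles, $\|R_n(f_n)-R_n(f'_n)\|\le\sum_mX^{\max}_{nm}\|a_m-a'_m\|$. When $\rho(X^{\max})<1$, the joint response is thus a contraction in a weighted block-maximum norm. Totally asynchronous iterations of such a contraction converge to its fixed point [21, Chapter 6].

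3) Let $\Phi(a)=\frac12\langle Ma,a\rangle+\langle y,a\rangle+\mathcal H(a)$. By the symmetry assumption, as a function of $a_n$ it equals $w_n$ times the objective in (7), plus a constant. Each update lowers $\Phi$ by at least half the squared length of the step. Since $\Phi$ is bounded below, the steps tend to zero. Continuity of the responses then makes every limit point an RNE. ∎

## Appendix F: Proof of Proposition 1

1) Let $d^k=\sqrt k-\sqrt{k-1}$. This sequence is positive and decreasing, so each permutation of $\varepsilon d$ lies in $\mathcal S_\varepsilon$ and serves as $e_\pi$. The Cauchy–Schwarz inequality shows that $\mathcal S_\varepsilon$ contains the nonnegative part of the ball.

For $e\in\mathcal S_\varepsilon$ and $\pi$ sorting $e$ in decreasing order, Lemma 2 gives $\|e\|^2\le\langle e,e_\pi\rangle\le\gamma_K\varepsilon\|e\|$. For $k\ge2$,
$$(d^k)^2=\Big(\int_{k-1}^k\frac{dt}{2\sqrt t}\Big)^2\le\frac14\ln\frac k{k-1},$$
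and summing bounds $\gamma_K$.

2) Such a region has a point $e$ whose first $k$ coordinates sum to at least $\varepsilon\sqrt k$ for every $k$. Summation by parts gives $\langle d,e\rangle\ge\varepsilon\|d\|^2$, so $\|e\|\ge\gamma_K\varepsilon$.

3) Let $\Psi$ and $\Psi'$ be the worst-case utilities for the ball and for $\mathcal S_\varepsilon$. Part 1 gives $\Psi'\le\Psi$. If $e\in\mathcal S_\varepsilon$, then $e/\gamma_K$ is in the ball and $f+e\le\gamma_K(f+e/\gamma_K)$. Since $\ln(1+s/\gamma_K)\ge\ln(1+s)/\gamma_K$, we get $\Psi'\ge\Psi/\gamma_K$.

At an RNE of the new game, every deviation $a'$ therefore satisfies
$$\Psi(a,f)\ge\Psi'(a,f)\ge\Psi'(a',f)\ge\Psi(a',f)/\gamma_K.\qquad\blacksquare$$

## Appendix G: Proof of Theorem 4

The rate is strictly concave in $Q$ and convex in $G$ [23]. Matrix water-filling is $W(G)=(\mu I-G)^+$, the Frobenius projection of $-G$ on the strategy space [4]. Thus Lemma 1 holds with $u$ replaced by $U=G^{-1}-(G+Q)^{-1}$.

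1) Let $(Q,E)$ be a saddle point of $\frac12\|Q+F\|^2+\mathrm{tr}(QE)$, minimized in $Q$ and maximized in $E$. Then $Q$ solves (7), $Q=W(F+E)$, and $E\in\mathcal E[Q]$.

The matrices $G=F+E$, $Q$, and $U$ are diagonal in a common basis. There
$$U_{kk}=\frac{Q_{kk}}{\mu(\mu-Q_{kk})},$$
which is a strictly increasing function of $Q_{kk}\in[0,\mu)$ that vanishes at zero. The diagonals of $Q$ and $U$ thus have the same upper level sets. Lemma 2, applied to the diagonals of $\mathcal E$ in this basis, gives $E\in\mathcal E[U]$. Hence $Q=R(F)$.

The proofs of uniqueness and of the linear rate use only (7) and the inner product, so they apply unchanged.

2) Choose a basis in which the set $\mathcal D$ of diagonals is not polymatroidal, and let $\Lambda$ exceed the spectral norm of every $E\in\mathcal E$. Suppose that $R(F+tI)=R(F)$ whenever $P>\Lambda$, $F\succ\Lambda I$, and $t>0$.

Follow case C1 of Appendix C with $e\in\mathcal D[s]$, a matrix $E\in\mathcal E$ with diagonal $e$, and $F=\mathrm{diag}(g)-E$. Then $R(F)=\mathrm{diag}(a)\succ0$. The worst error at $F+tI$ differs from $E$ by a multiple of $I$. Both errors maximize positive definite functionals on $\mathcal E$, so they coincide. Thus $e\in\mathcal D[s(t)]$ for all $t\ge0$, and Appendix C shows that $\mathcal D$ is polymatroidal, a contradiction.

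So some difference $R(F+tI)-R(F)$ is nonzero and has trace zero. Choose an orthonormal basis in which its first diagonal entry is positive. Unitary matrices with rational real and imaginary parts are dense, so this basis can be taken rational.

In this basis, carry out Appendix D with $a^k=Q_{kk}$, with a noise matrix $F_0$ in place of $f_0$, with diagonal noise for the helpers, and with $X_{nm}=\mathrm{diag}\big(\sqrt{x_{nm}^k}\big)$.

Each cross channel has at most one nonzero entry, and so it passes only a diagonal entry of the covariance. The sole exception is the pair of helpers when $K=2$, whose cross channels are $\sqrt{1-\eta}\,I$. The monotonicity form is therefore the one in step 5 on diagonal entries. On off-diagonal entries it has modulus at least $\eta$.

In step 3, once the output user and the inputs are fixed, the helpers play a monotone nominal game with diagonal noise. Its unique equilibrium is the diagonal one given by the scalar game. The output user then observes $F_0+b\,\mathrm{diag}(\lambda)$, and the diagonal of its response is nonnegative with sum $P$. These facts and (12) are all that step 3 uses, so (13) holds.

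Steps 4, 6, and 7 now apply as written, with $X_{nm}$ rescaled by $\sqrt{t_n/t_m}$. ∎

## References

[1] S. Parsaeefard, A. R. Sharafat, and M. van der Schaar, "Robust additively coupled games," arXiv:1103.4868, 2011.

[2] W. Yu, G. Ginis, and J. M. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE J. Sel. Areas Commun.*, vol. 20, 2002.

[3] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *EURASIP J. Appl. Signal Process.*, 2006.

[4] G. Scutari, D. P. Palomar, and S. Barbarossa, "Competitive design of multiuser MIMO systems based on game theory: A unified view," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[5] G. Scutari, F. Facchinei, J.-S. Pang, and D. P. Palomar, "Real and complex monotone communication games," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] M. Aghassi and D. Bertsimas, "Robust game theory," *Math. Program.*, vol. 107, 2006.

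[7] P. Setoodeh and S. Haykin, "Robust transmit power control for cognitive radio," *Proc. IEEE*, vol. 97, 2009.

[8] A. J. G. Anandkumar, A. Anandkumar, S. Lambotharan, and J. A. Chambers, "Robust rate-maximization game under bounded channel uncertainty," arXiv:1011.1566, 2010.

[9] S. Parsaeefard and A. R. Sharafat, "Worst-case robust distributed power allocation in shared unlicensed spectrum," arXiv:1105.2989, 2011.

[10] A. Feik, N. Lanzetti, S. Bolognani, F. Dörfler, and D. Paccagnan, "Strategically robust aggregative games," arXiv:2604.23669, 2026.

[11] B. Velasevic, N. Lanzetti, and E. Mazumdar, "Strategically robust multi-agent control," arXiv:2611.16388, 2026.

[12] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, vol. 1, 1973.

[13] H. V. Poor, "Minimax linear smoothing for capacities," *Ann. Probab.*, vol. 10, 1982.

[14] E. Geraniotis, "Minimax robust matched filters for noise uncertainty within 2-alternating capacity classes," Tech. Rep. 87-155, Univ. of Maryland, 1987.

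[15] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[16] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[17] T. Harks and V. Timmermans, "Uniqueness of equilibria in atomic splittable polymatroid congestion games," *J. Comb. Optim.*, vol. 36, 2018.

[18] T. Harks, "Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games," arXiv:2607.17684, 2026.

[19] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," in *Proc. FOCS*, 2022; arXiv:2209.15149.

[20] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Math. Program.*, vol. 53, 1992.

[21] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

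[22] K. Patton, M. Russo, and S. Singla, "Submodular norms with applications to online facility location and stochastic probing," in *Proc. APPROX/RANDOM*, 2023.

[23] S. N. Diggavi and T. M. Cover, "The worst additive noise under a covariance constraint," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[24] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
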